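# Stochastic versus Adversarial Linear Bandits on Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare stochastic and adversarial linear bandits played on the same bounded polyhedron in $\mathbb R^N$. On the simplex, the cube and other standard arm sets, their minimax regrets agree up to logarithms. We show that they can differ by a power of the dimension, and we determine the largest possible gap. On every polyhedron, the adversarial regret is at most $O(\log T)$ times the geometric mean of the stochastic regret and $N\sqrt T$. The ratio of the two is therefore $O(N^{1/4}\log T)$. Up to logarithms, the geometric mean bound is attained for every order of stochastic regret between $\sqrt{NT}$ and $N\sqrt T$. In particular, there is a polyhedron with stochastic regret $\tilde\Theta(\sqrt{NT})$ and adversarial regret $\tilde\Theta(N^{3/4}\sqrt T)$. The upper bound allows adaptive adversaries, while the lower bound uses an oblivious one that keeps a single arm optimal in every round. The link between the two problems is an offset Gaussian width, which bounds the regret on every polyhedron from both sides.

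## 1 Introduction

In a linear bandit problem, a learner repeatedly selects an arm from a set in $\mathbb R^N$ and observes a noisy reward whose mean is linear in the arm. The problem is *stochastic* if the unknown linear function is fixed, and *adversarial* if it may change from round to round. In routing, scheduling and allocation, the arms form a polyhedron that is known in advance, but the rewards may or may not be stationary.

Hanawal, Leshem and Saligrama [1], following Rusmevichientong and Tsitsiklis [2], asked how regret on a polyhedron scales with the dimension. They treated problem dependent bounds. For problem independent bounds, the rate usually quoted is $N\sqrt T$. This is a worst case over polyhedra: on a given one, the minimax regret can lie anywhere between $\sqrt{NT}$ and $N\sqrt T$. The standard examples suggest that its position in this range is the same for stochastic and adversarial rewards.

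We show that this is false and find the relation that does hold. On every polyhedron,
$$R_T^{\rm adversarial}\ \lesssim\ \sqrt{R_T^{\rm stochastic}\cdot N\sqrt T}$$
up to a logarithm, and this inequality is optimal up to logarithms throughout the range. The proof uses one geometric quantity, the *offset width* $k$. A large offset width gives a hard stochastic instance. A small one gives, by duality, the sampling distributions for an adversarial algorithm. Table 1 collects the results.

| | Stochastic | Adversarial |
|---|---|---|
| Simplex | $\sqrt{NT}$ | $\sqrt{NT}$ |
| Cube | $N\sqrt T$ | $N\sqrt T$ |
| **Every polyhedron, lower bound** | $(\sqrt N+k)\sqrt T$ | $(\sqrt N+k)\sqrt T$ |
| **Every polyhedron, upper bound** | $\sqrt{N(k+1)T}$ | $\sqrt{N(k+1)T}$ |
| **Section 4, any $\frac12\le\alpha\le1$** | $N^{\alpha}\sqrt T$ | $N^{(1+\alpha)/2}\sqrt T$ |

*Table 1: Minimax regret up to logarithmic factors. The bold rows are proved here.*

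**Related Work:** The worst case rate $N\sqrt T$ is due to [2, 3] for stochastic rewards and to [4, 5] for adversarial ones. A set with $|\mathcal E|$ extremal points admits regret $\tilde O(\sqrt{NT\log|\mathcal E|})$ in both settings [5, 6]. The dependence on a general arm set is a recognized open problem [6, 7], with answers for particular families such as cubes, simplices, ellipsoids and fixed-size subsets [8, 9, 10]. Without additive noise, the adversarial problem on a centered ball is even easier than the stochastic one [5, 8]. We use the same noise in both settings. We know of no earlier fixed arm set on which adversarial regret exceeds stochastic regret by a power of $N$, and of no general bound on their ratio better than $\tilde O(\sqrt N)$.

Polynomial gaps of other kinds are known. Maiti, Xu and Jamieson [11] separate adaptive from non-adaptive sampling in best arm identification. Jin [12] obtains the rate $N^{3/4}\sqrt T$ for a fixed parameter and adaptively changing menus of arms.

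We use several existing ideas. Offset complexities come from [13]. Gaussian smoothing of the leader is analyzed in [14], and our covariance update is that of [15]. Wei [16] gave a perturbed leader algorithm with $\sqrt T$ bandit regret on general arm sets. Elimination guided by Gaussian width is due to [17]. Dividing the horizon among the levels of a tree is the lower bound technique of [18]. Our contributions are the use of one offset width for both bounds, and the construction showing that the resulting comparison is sharp.

Section 2 fixes the model, and Section 3 states the bounds that hold on every polyhedron. Section 4 constructs the extremal polyhedra. Section 5 contains the regret analysis, and Section 6 treats symmetric polyhedra. The lemmas are proved in the appendix.

## 2 Problem formulation

Let $\mathcal C\subset\mathbb R^N$, $N\ge2$, be a bounded polyhedron that spans $\mathbb R^N$, and let $\mathcal E$ be its set of extremal points. We include an intercept, so $e_1'x=1$ for all $x\in\mathcal C$. Any full-dimensional bounded polyhedron in $\mathbb R^{N-1}$ takes this form after a constant coordinate is added. Put
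$$\Theta=\{\theta:\ |\theta'x|\le1\text{ for all }x\in\mathcal C\}.$$

In round $t$ the environment chooses $\theta_t\in\Theta$. The learner, who does not see $\theta_t$, chooses $x_t\in\mathcal C$ and observes $r_t=\theta_t'x_t+\nu_t$. The $\nu_t$ are independent standard Gaussians. The (pseudo) regret is
$$\max_{x\in\mathcal C}\ \mathbb E\sum_{t=1}^T\theta_t'(x-x_t).$$
We write $R_T^{\rm sto}$, $R_T^{\rm obl}$ and $R_T^{\rm ada}$ for its minimax value when $\theta_t$ is, respectively, constant, fixed in advance, or allowed to depend on the previous rounds. Thus $R_T^{\rm sto}\le R_T^{\rm obl}\le R_T^{\rm ada}$.

Throughout, $T\ge N^2$, $\Lambda=\log T$, and $g$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides powers of $\Lambda$.

A *design* $p$ is a finitely supported distribution, and $V(p)=\mathbb E_p\,xx'$. We use two classical facts.

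- **Kiefer–Wolfowitz** [19]. A compact set spanning $\mathbb R^d$ carries a design $\pi$ with $x'V(\pi)^{-1}x\le d$ on the set, with equality on the support of $\pi$.
- **Gaussian concentration.** If $F$ is $L$-Lipschitz, then $\Pr\{F(g)\ge\mathbb EF(g)+s\}\le e^{-s^2/2L^2}$.

Define the **offset width** of $\mathcal C$ at horizon $T$ by
$$k=\sup_{S,\ell}\ \mathbb E\max_{x\in\mathcal C}\,(g'Sx-\ell'x),\tag{1}$$
where the supremum is over $S\in\mathbb R^{N\times N}$ and $\ell\in\mathbb R^N$ such that
$$\tfrac12\|Sx\|^2\le\ell'x\le\sqrt T\qquad\text{for all }x\in\mathcal C.\tag{2}$$
This quantity does not depend on the choice of coordinates. Since $g'y-\|y\|^2/2\le\|g\|^2/2$ and $\mathbb E\,e^{g'y-\|y\|^2/2}=1$, we have
$$0\le k\le\min\{N/2,\ \log|\mathcal E|\}.$$
In particular, $k\le\sqrt T/2$.

## 3 Main results

### 3.1 Lower Bound

**Theorem 1.** *On every polyhedron, $R_T^{\rm sto}\ge c\,(\sqrt N+k)\sqrt T$.*

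**Proof:** Fix a policy. The first term follows from a standard change of measure. Let $\pi$ be the Kiefer–Wolfowitz design of $\mathcal C$, let $V_0=V(\pi)$, and put $\epsilon=\frac14\sqrt{N/T}$. Draw $z\sim\pi$ and set $\theta_z=\epsilon V_0^{-1}z/N$. Then $|\theta_z'x|\le\epsilon=\theta_z'z$ on $\mathcal C$. Since $V_0e_1=\mathbb E_\pi z$, every $x\in\mathcal C$ satisfies
$$\mathbb E_z\,\theta_z'x=\epsilon/N\le\epsilon/2,\qquad \mathbb E_z(\theta_z'x)^2\le\epsilon^2/N.$$
The KL divergence of the history under $\theta=0$ from the history under $\theta_z$ therefore averages at most $1/32$. By Pinsker's inequality, the total variation distance averages at most $1/8$. The average regret is then at least $T\epsilon(1-\frac12-\frac14)=\sqrt{NT}/16$.

For the second term, let $(S,\ell)$ satisfy (2) and have value $v$ in (1). Use the prior
$$\theta=a(S'g-\ell),\qquad a=\frac1{4\sqrt T}.$$
Before round $t$, the posterior of $g$ is Gaussian with some mean $m_t$ and with covariance $\Gamma_t=(I+a^2\sum_{s<t}Sx_sx_s'S')^{-1}$. Put $J=\mathbb E\sum_t\|Sx_t\|^2$. Then $\mathbb E\|m_t\|^2=\mathbb E\operatorname{tr}(I-\Gamma_t)\le a^2J$. By (2),
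$$\mathbb E\,\theta'x_t\le a\,\mathbb E\big[m_t'Sx_t-\tfrac12\|Sx_t\|^2\big]\le a\,\mathbb E\big[\|m_t\|^2-\tfrac14\|Sx_t\|^2\big].$$
The learner's total expected reward is thus at most $aJ(Ta^2-\frac14)\le0$. The best arm earns $Tav=v\sqrt T/4$ in expectation.

It remains to discard the event $\theta\notin\Theta$. Let $Y=\max_{\mathcal C}|\theta'x|$. Each of the two functions $\max_x(\pm g'Sx)$ has mean at most $v+\sqrt T\le\frac32\sqrt T$ and squared Lipschitz constant at most $2\sqrt T$. Hence
$$\Pr\{Y>s\}\le2e^{-s\sqrt T/2}\qquad(s\ge1).$$
Regret never exceeds $2TY$, so $\{Y>1\}$ contributes at most $C$ to the Bayes regret. This gives $R_T^{\rm sto}\ge k\sqrt T/4-C$, and the first bound absorbs the constant. ∎

### 3.2 Algorithm

The algorithm follows a perturbed leader on average, but samples from a more informative distribution with nearly the same mean. This distribution is a Lagrange multiplier for the constraints (2). In this way, the absence of a hard prior in Theorem 1 yields a good way to explore.

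**Lemma 1.** *Let $X$ be a $\mathcal C$-valued function of $g$, and put $\bar x=\mathbb EX$ and $B=\mathbb E[Xg']$. There is a design $p$ on $\mathcal E$ such that:*

*a. $\operatorname{tr}(B'V^{-1}B)\le6k$ for every positive definite $V\succeq V(p)/2$;*

*b. $\theta'(\bar x-\mathbb E_px)\le2k/\sqrt T$ for every $\theta\in\Theta$.*

**Algorithm-PLD** (Perturbed Leader with Design).

1. **Input:** $\mathcal C$ and $T$.
2. **Initialization:** Let $\pi$ be the Kiefer–Wolfowitz design of $\mathcal C$ and $V_0=V(\pi)$. Set $Z_1=0$, $\Sigma_1=TV_0^{-1}$ and $\gamma=12\Lambda\sqrt{N/T}$. If $\gamma>1/2$, play arbitrarily.
3. For $t=1,\dots,T$:
   - **Leader:** Let $X_t(g)=\arg\max_{x\in\mathcal C}(Z_t+\Sigma_t^{1/2}g)'x$.
   - **Design:** Obtain $\bar x_t,B_t,p_t$ by applying Lemma 1 to $X_t$. Put $q_t=(1-\gamma)p_t+\gamma\pi$ and $V_t=V(q_t)$.
   - **Play** $x_t\sim q_t$ and observe $r_t$.
   - **Update:** Set $v_t=r_tV_t^{-1}x_t$, $\ Z_{t+1}=Z_t+v_t$ and $\Sigma_{t+1}=\Sigma_t+v_tv_t'$.

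**Theorem 2.** *On every polyhedron and against every adaptive adversary, the regret of PLD is at most $C\sqrt{NT\Lambda(k+\Lambda)}$.*

### 3.3 Comparison of the Two Settings

**Theorem 3.** *On every polyhedron,*
$$R_T^{\rm ada}\le C\log T\,\sqrt{R_T^{\rm sto}\cdot N\sqrt T}.\tag{3}$$
*Consequently,*
$$\frac{R_T^{\rm ada}}{R_T^{\rm sto}}\le CN^{1/4}\log T,\qquad \frac{R_T^{\rm ada}}{\sqrt T}\le C\log T\left(\frac{R_T^{\rm sto}}{\sqrt T}\right)^{3/2}.\tag{4}$$

**Proof:** Theorem 2 gives $(R_T^{\rm ada})^2\le C\Lambda^2NT(k+1)$, and Theorem 1 gives $(k+1)\sqrt T\le CR_T^{\rm sto}$. This proves (3). Both parts of (4) then follow from $R_T^{\rm sto}\ge c\sqrt{NT}$. ∎

## 4 Optimality

We now show that (3) is sharp for every order of the stochastic regret.

**Theorem 4.** *For all integers $2\le n\le m$, there is a polyhedron $\mathcal C_{n,m}$ with $N=nm+1$ such that, for every $T\ge N^7$,*
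$$R_T^{\rm sto}\le C\,m\sqrt T\log^7T,\qquad R_T^{\rm obl}\ge c\,m\sqrt{nT}.$$
*The lower bound holds even if the parameter changes at most $n$ times and one arm is optimal in every round.*

Together with (3), this gives
$$R_T^{\rm sto}=\tilde\Theta(m\sqrt T),\qquad R_T^{\rm obl},\,R_T^{\rm ada}=\tilde\Theta(\sqrt{NmT}).$$
Taking $m\approx N^\alpha$ yields the last row of Table 1. Taking $n=m$ shows that the exponents $1/4$ and $3/2$ in (4) cannot be lowered. Theorems 1 and 2 are also both tight on $\mathcal C_{n,m}$, up to logarithms.

**Construction.** Divide the non-constant coordinates into $n$ ordered blocks of size $m$. By the Gilbert–Varshamov bound for binary linear codes [20], there are an integer $b\ge cm$ and a set $\mathcal Y\subset\{\pm1\}^m$ of $2^b$ words with two properties:

- distinct words differ in at least $0.4m$ positions;
- the first $b$ coordinates take each sign pattern exactly once.

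Put $\eta=1/(20\log n)$ and $f(j)=0.8\,j^{1+\eta}$. The function $f$ is 1-Lipschitz on $[0,n]$, and $0.8j\le f(j)\le0.85j$ for $1\le j\le n$.

A *plan* consists of the following choices.

1. A word $w_l\in\mathcal Y\cup\{0\}$ for each block $l$. Block 1 may also use any word in $\{\pm1\}^m$. A block with $w_l=0$ is *idle*.
2. A possibly empty collection of disjoint nonempty *groups* $J_1,\dots,J_r$ of idle blocks.
3. For each group $J_i$, a *target* $d_i$. This is a signed unit coordinate vector in a block later than every block of $J_i$.

Regard each $w_l$ as a vector supported on block $l$. The arm of the plan is
$$z=e_1+\sum_lw_l+m\sum_if(|J_i|)\,d_i.\tag{5}$$
Let $\mathcal C_{n,m}$ be the convex hull of all such arms. It spans $\mathbb R^N$.

A block may thus give up its word to pay for a large measurement of a later coordinate. For a fixed parameter, an undecided block is cheap to give up, so only a few blocks can be hard at once. The distance of the code prevents a block from being partly decided. The superadditivity of $f$ keeps the measurements themselves from creating many independent decisions. An adversary, however, can make the blocks hard one after another.

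## 5 Regret Analysis

We need three further lemmas. Let $h(z)=\max_{x\in\mathcal C}z'x$ and $\Psi(Z,\Sigma)=\mathbb E\,h(Z+\Sigma^{1/2}g)$.

**Lemma 2.** *Let $\Sigma\succ0$, let $X(g)$ maximize $(Z+\Sigma^{1/2}g)'x$ over $\mathcal C$, and define $\bar x,B$ as in Lemma 1. Suppose that $u=\Sigma^{-1/2}v$ satisfies $0<\|u\|\le1$, and put $D=h(v)+h(-v)$. Then*
$$\Psi(Z+v,\Sigma+vv')\le\Psi(Z,\Sigma)+v'\bar x+C\,v'Bu+CD\,e^{-1/(8\|u\|^2)}.$$

For a fixed $\theta$, write $\Delta(x)=h(\theta)-\theta'x$ and $\mathcal C_\epsilon=\{x\in\mathcal C:\Delta(x)\le\epsilon\}$. For a compact spanning set $U$, define
$$w(U)=\inf_p\ \mathbb E\max_{x\in U}g'V(p)^{-1/2}x,$$
where $p$ ranges over designs on $U$ with $V(p)\succ0$. The next lemma is a version of the elimination bound in [17].

**Lemma 3.** *If $w(\mathcal C_\epsilon)\le w$ for all $\theta\in\Theta$ and $\epsilon\in[1/T,1]$, then*
$$R_T^{\rm sto}\le C(w+\sqrt{N\Lambda})\sqrt T+CN^2.$$

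**Lemma 4.** *On $\mathcal C_{n,m}$, we have $w(\mathcal C_\epsilon)\le C\Lambda^7m$ for all $\theta\in\Theta$ and $\epsilon\in[1/T,1]$.*

### 5.1 Regret of PLD

We prove Theorem 2. If $\gamma>1/2$, it follows from the trivial bound $2T$, so assume $\gamma\le1/2$.

Clipping the noise at $\pm2\sqrt\Lambda$ alters the run with probability at most $2/T$, and hence alters the regret by at most 8. We may therefore assume that $|r_t|\le3\sqrt\Lambda$. The clipped noise is centered, and the conditional second moment of $r_t$ is at most 2. Write $\mathbb E_t$ for expectation given the past and $\theta_t$. Then $\mathbb E_tv_t=\theta_t$.

Put $u_t=\Sigma_t^{-1/2}v_t$. Since $V_t\succeq\gamma V_0$,
$$\|u_t\|^2\le v_t'\Sigma_1^{-1}v_t\le\frac{r_t^2N}{\gamma^2T}\le\frac1{16\Lambda},\qquad h(v_t)+h(-v_t)\le\frac{2|r_t|N}{\gamma}\le T.\tag{6}$$
The last term in Lemma 2 is therefore at most $C/T$. Sum that lemma over the rounds with $v_t\ne0$, and use $Z'x\le\Psi(Z,\Sigma)$. For every $x\in\mathcal C$, this gives
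$$\mathbb E\sum_t\theta_t'(x-\bar x_t)\le\Psi(0,\Sigma_1)+C\,\mathbb E\sum_t\|B_t'v_t\|\,\|u_t\|+C.\tag{7}$$

**Initial perturbation:** The pair $S=\sqrt{(k+1)/N}\,V_0^{-1/2}$, $\ell=\frac{k+1}2e_1$ satisfies (2). By (1),
$$\Psi(0,\Sigma_1)\le\tfrac32\sqrt{N(k+1)T}.$$

**Estimation regret:** Lemma 1(a) gives $\mathbb E_t\|B_t'v_t\|^2\le2\operatorname{tr}(B_t'V_t^{-1}B_t)\le12k$. By (6) and the arithmetic–geometric mean inequality,
$$\sum_t\|u_t\|^2\le2\sum_t\log(1+\|u_t\|^2)=2\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2N\log\Big(1+\frac TN\Big)\le2N\Lambda.$$
By Cauchy–Schwarz, the middle term on the right of (7) is at most $C\sqrt{kTN\Lambda}$.

**Exploration regret:** By Lemma 1(b),
$$\mathbb E\sum_t\theta_t'(\bar x_t-x_t)\le2k\sqrt T+2\gamma T.$$

Adding the three bounds and using $k\le\sqrt{Nk}$ proves Theorem 2. ∎

### 5.2 Regret on $\mathcal C_{n,m}$

We prove Theorem 4.

**Stochastic regret:** This follows from Lemmas 3 and 4, because $N\le2m^2$ and $N^2\le\sqrt T$.

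**Adversarial regret:** Draw $y_1,\dots,y_n$ independently and uniformly from $\mathcal Y$. Divide time into $n$ stages of $\tau=\lfloor T/n\rfloor$ rounds, and use $\theta_t=0$ in any remaining rounds. Put $a=1/\sqrt{8\tau}\le1/(nm)$. During stage $l$, the parameter equals

- $y_j/(nm)$ on each block $j<l$;
- $a\,y_l$ on the first $b$ coordinates of block $l$;
- zero elsewhere.

It lies in $\Theta$, since $\|z-e_1\|_1\le nm$ for every arm (5). Let $x^y=e_1+\sum_jy_j$.

Fix a stage $l$, and call a plan *costly* if some block before $l$ is idle. A block $j<l$ earns at most $1/n$ through its word, or at most $0.85/n$ as its share of a group. A group containing a block $j\ge l$ earns nothing. The arm $z$ of any plan therefore satisfies
$$\theta'(x^y-z)\ge\frac{0.15}n\,\mathbf 1\{\text{costly}\}+a\sum_{i=1}^b\mathbf 1\{w_{l,i}\ne y_{l,i}\}.\tag{8}$$
In particular, $x^y$ is optimal in every round.

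Represent each $x\in\mathcal C_{n,m}$ as a mixture of plans, by a fixed rule. Let $A(x)$ be the weight of costly plans. Let $\beta_i^\pm(x)$ be the weight of plans with $w_{l,i}\ne\pm1$, so that $\beta_i^++\beta_i^-\ge1$. Only a costly plan can have a target in block $l$. Hence $x_{l,i}^2\le1+N^2A(x)$.

Condition on $y_1,\dots,y_{l-1}$ and on the earlier stages. The word $y_l$ is still uniform. Let $\bar A$ be the expected sum of $A(x_t)$ over the stage.

If $\bar A\ge\tau/N^2$, then (8) gives stage regret at least $0.15\tau/(nN^2)$. This is at least $cm\sqrt\tau$, because $T\ge N^7$.

Otherwise, fix $i\le b$. Pair the words whose first $b$ coordinates differ only in position $i$. The two parameters in a pair differ by $2a$ in one coordinate. The average KL divergence between the corresponding laws of the stage is thus at most $2a^2(\tau+N^2\bar A)\le1/2$. By Pinsker's inequality, their average total variation distance is at most $1/2$. Since $\beta_i^++\beta_i^-\ge1$,
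$$\mathbb E\sum_{t\in\text{stage }l}\beta_i^{y_{l,i}}(x_t)\ge\tau/4.$$
By (8), the stage regret is at least $ab\tau/4\ge cm\sqrt\tau$.

Summing over the stages gives expected regret at least $cm\sqrt{nT}$ against $x^y$. Some fixed choice of $(y_1,\dots,y_n)$ attains this bound. ∎

*Remark.* Both adversarial bounds extend to the customary model without additive noise. The proof of Theorem 2 applies with $\nu_t=0$. For Theorem 4, the adversary can play $(\theta_t+\nu_te_1)/(3\sqrt\Lambda)$ with clipped $\nu_t$, which loses a factor $O(\sqrt\Lambda)$.

## 6 Symmetric Polyhedra

Theorems 1 and 2 identify the hardest polyhedra. In each of the three settings, the minimax regret is $\tilde\Theta(N\sqrt T)$ if and only if $k+1=\tilde\Theta(N)$. This includes every centrally symmetric polyhedron described by polynomially many inequalities. The width estimate below is the one used by Figiel, Lindenstrauss and Milman [21].

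**Corollary.** *If $\mathcal C$ is centrally symmetric and has $M$ facets, then $R_T^{\rm sto}\ge cN\sqrt T/\log M$.*

**Proof:** Put $d=N-1$. By John's theorem, we may choose coordinates so that $\mathcal C=\{1\}\times Q$, where $Q$ contains the unit ball and lies in the ball of radius $\sqrt d$. The norm $\|\cdot\|_Q$ is then a maximum of $M$ linear forms of Euclidean norm at most one. Hence $\mathbb E\|g\|_Q\le\sqrt{2\log M}$.

Since $\|g\|^2\le\|g\|_Q\max_{y\in Q}g'y$ and $(\mathbb E\|g\|)^2\ge d/2$, Cauchy–Schwarz gives
$$\mathbb E\max_{y\in Q}g'y\ge sd,\qquad s=(8\log M)^{-1/2}.$$
Take $S(1,y)=(0,sy)$ and $\ell=\frac12s^2d\,e_1$ in (1). Then $k\ge d/(16\log M)$, and Theorem 1 applies. ∎

## 7 Conclusion

Up to logarithms, the adversarial regret on a polyhedron is at most the geometric mean of its stochastic regret and $N\sqrt T$, and this bound is attained throughout its range. The largest price of non-stationary rewards is therefore $\tilde\Theta(N^{1/4})$, for both oblivious and adaptive adversaries.

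These results do not give a formula for the stochastic regret of each polyhedron. We also do not claim that PLD runs in polynomial time, and we have not optimized the logarithmic factors or the condition $T\ge N^7$. It would be useful to know the largest gap among polyhedra with polynomially many facets.

## References

[1] M. K. Hanawal, A. Leshem and V. Saligrama. Algorithms for linear bandits on polyhedral sets. arXiv:1509.07927, 2015.

[2] P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

[3] V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[4] V. Dani, T. P. Hayes and S. M. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.

[5] S. Bubeck, N. Cesa-Bianchi and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

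[6] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[7] D. Banerjee and A. Gopalan. On the minimax regret for linear bandits in a wide variety of action spaces. arXiv:2301.03597, 2023.

[8] O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.

[9] R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. arXiv:2502.17175, 2025.

[10] S. Ito et al. Improved regret bounds for bandit combinatorial optimization. *NeurIPS*, 2019.

[11] A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. Preprint, 2026.

[12] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[13] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

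[14] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[15] J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[16] C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

[17] A. Wagenmaker, J. Katz-Samuels and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

[18] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[19] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[20] R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 1957.

[21] T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 1977.

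## Proof of Lemma 1

Maximize $\operatorname{tr}(SB)-\ell'\bar x$ over all $S$ and over $\ell$ in the convex set $\mathcal L=\{\ell:h(\ell)\le\sqrt T\}$, subject to $\frac12\|Sz\|^2\le\ell'z$ for each $z\in\mathcal E$. By convexity, every feasible pair satisfies (2). Its objective equals $\mathbb E[g'SX-\ell'X]$ and so is at most $k$.

The pair $(0,e_1)$ is strictly feasible. Lagrange duality therefore gives multipliers $\lambda_z\ge0$ such that, for all $S$ and all $\ell\in\mathcal L$,
$$\operatorname{tr}(SB)-\frac12\sum_z\lambda_z\|Sz\|^2+\ell'\Big(\sum_z\lambda_zz-\bar x\Big)\le k.\tag{9}$$
Put $|\lambda|=\sum_z\lambda_z$. Taking $S=0$ and $\ell=se_1$ gives $s(|\lambda|-1)\le k$ for every real $s\le\sqrt T$. Hence $1\le|\lambda|\le3/2$. Set $p=\lambda/|\lambda|$.

**Part a:** We have $\sum_z\lambda_zzz'\preceq3V$. Taking $\ell=0$ and $S=B'V^{-1}/3$ in (9) gives $(\frac13-\frac16)\operatorname{tr}(B'V^{-1}B)\le k$.

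**Part b:** Take $S=0$ and $\ell=\frac12\sqrt T(e_1-\theta)$, so that $0\le\ell'x\le\sqrt T$ on $\mathcal C$. Since $p_z\le\lambda_z$, inequality (9) gives $\ell'(\mathbb E_px-\bar x)\le k$, which is the claim. ∎

## Proof of Lemma 2

Put $\sigma=1/\|u\|\ge1$. Write $g=\xi\sigma u+g_\perp$, where $\xi=\sigma u'g$ is standard Gaussian and independent of $g_\perp$. The function
$$F(s)=\mathbb E\,h(Z+\Sigma^{1/2}g_\perp+sv)$$
is convex, with slopes in $[-h(-v),h(v)]$. Its second derivative is therefore a nonnegative measure $\omega$ of mass at most $D$.

Let $\phi(s)=\Psi(Z+sv,\Sigma)=\mathbb EF(s+\sigma\xi)$, and let $p_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Then
$$\phi'(0)=v'\bar x,\qquad\phi''(s)=\int p_\sigma(y-s)\,\omega(dy).$$
Gaussian integration by parts also gives $\phi''(0)=\mathbb E[\xi\,v'X]/\sigma=v'Bu$.

For all real $y$ and $s$,
$$p_\sigma(y-s)\le e^{|s|}\big(p_\sigma(y)+e^{-\sigma^2/8}\big).$$
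To check this, consider three cases.

- If $|y|\le\sigma^2$, then $p_\sigma(y-s)\le p_\sigma(y)e^{|s|}$.
- If $|y|>\sigma^2$ and $|s|\le\sigma^2/2$, then $p_\sigma(y-s)\le e^{-\sigma^2/8}$.
- If $|s|>\sigma^2/2$, then $p_\sigma(y-s)\le1\le e^{|s|-\sigma^2/8}$.

It follows that $\phi''(s)\le e^{|s|}(v'Bu+De^{-\sigma^2/8})$.

Finally, $\Psi(Z+v,\Sigma+vv')=\mathbb E\phi(W)$ with $W\sim\mathcal N(1,1)$. Taylor's theorem gives the lemma with $C=\frac12\mathbb E[W^2e^{|W|}]$. ∎

## Proof of Lemma 3

The policy runs in phases $i=0,1,\dots$, with $\epsilon_i=2^{-i}$ and $U_0=\mathcal C$. We show that, with high probability, it maintains
$$\mathcal C_{\epsilon_i}\subset U_i\subset\mathcal C_{2\epsilon_i}.\tag{10}$$

Let $x^*$ be an optimal arm. By convexity, $\mathcal C_{2\epsilon}\subset2\mathcal C_\epsilon-x^*$, so (10) implies $w(U_i)\le2w$. The policy takes a design on $U_i$ with width at most $3w$, and plays arbitrarily if none exists. It mixes this design equally with the Kiefer–Wolfowitz design of $U_i$. By Carathéodory's theorem, the mixture $p$ can be supported on at most $N^2$ points without changing $V(p)$. Each support point $x$ is played $\lceil n_ip(x)\rceil$ times, where
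$$n_i=C_1(w^2+N\Lambda)/\epsilon_i^2.$$
Only phases with $\epsilon_i\ge1/T$ can begin before the horizon.

Let $\hat\theta$ be the least squares estimate from this phase alone. Its error is a centered Gaussian with covariance at most $V(p)^{-1}/n_i$. Thus
$$\max_{x,y\in U_i}(\hat\theta-\theta)'(x-y)$$
has mean at most $Cw/\sqrt{n_i}$, and is a $\sqrt{8N/n_i}$-Lipschitz function of a standard Gaussian. For a large absolute constant $C_1$, it is at most $\epsilon_i/4$ with probability at least $1-T^{-2}$. On that event, the set
$$U_{i+1}=\Big\{x\in U_i:\ \max_{y\in U_i}\hat\theta'(y-x)\le\tfrac34\epsilon_i\Big\}$$
satisfies (10) for the next phase.

Put $\epsilon_*=\sqrt{(w^2+N\Lambda)/T}$. The phases with $\epsilon_i\ge\epsilon_*$ cost at most
$$\sum_{i:\,\epsilon_i\ge\epsilon_*}2\epsilon_i(n_i+N^2)\le CT\epsilon_*+CN^2.$$
The later phases cost at most $2T\epsilon_*$. The failure events cost at most 2 in expectation. ∎

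## Proof of Lemma 4

Fix $\theta$, $\epsilon$ and an optimal arm $x^*$. Let $K=\operatorname{conv}(\mathcal C_\epsilon\cup-\mathcal C_\epsilon)$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. Shrinking toward $x^*$ shows that, for $s\ge1$ and $x,y\in\mathcal C_{n,m}$,
$$\Delta(x),\Delta(y)\le s\epsilon\quad\Longrightarrow\quad\|x-y\|_K\le2s.\tag{11}$$
We also use the weighted $\ell_1$ norm
$$\|v\|_\diamond=\sum_j|v_j|\,\|e_j\|_K\ \ge\ \|v\|_K.$$

For a signed coordinate vector $d$ in blocks $2,\dots,n$, define its *height* as $H(d)=m|\theta'd|$. Both $e_1\pm0.8md$ are arms, so $H(d)\le1.25$.

Fix one plan for each arm $z$ of the form (5), and put
$$t=t(z)=\max\{1,\Delta(z)/\epsilon\},\qquad\delta=t\epsilon\ge\max\{\Delta(z),1/T\}.$$
Parts a and b decompose $z$ into a sparse vector, a vector in a fixed small subspace, and a remainder of small $\diamond$-norm. Part c deduces the width bound.

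### Part a: Groups

Put $\chi=(3/2)^{\eta/2}$, so that $\chi-1\ge\eta/5$. Divide the possible heights into a bottom bin $[0,1/(nT))$ and consecutive bins whose endpoints have ratio $\chi$. Two groups belong to the same *class* if their targets have heights in the same bin and their sizes lie in the same interval $[2^j,2^{j+1})$. There are at most $C\Lambda^3$ classes.

Let $s(z)$ be the sum of the terms in (5) that come from groups alone in their class. As $z$ varies, $s(z)$ takes at most
$$(2Nn+1)^{C\Lambda^3}\le e^{C\Lambda^4}\tag{12}$$
values.

Now consider a class with $r\ge2$ groups $J_1,\dots,J_r$, ordered by the blocks of their targets. Put $\Omega=\sum_if(|J_i|)H(d_i)$. We claim that
$$\Omega\le C\Lambda\delta.$$
In the bottom bin, $\Omega\le1/T\le\delta$. Otherwise, merge all $r$ groups and aim the union at $d_r$ with the favorable sign. This is a valid plan. The union is at least $3/2$ times as large as each group, so
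$$f\Big(\sum_i|J_i|\Big)\ge\chi^2\sum_if(|J_i|).$$
The merged group therefore earns at least $\chi\Omega$, whereas the original groups earned at most $\Omega$. Hence $(\chi-1)\Omega\le\Delta(z)\le\delta$, which proves the claim.

Next, for each $i$, start again from $z$, merge only $J_1,\dots,J_i$, and aim the union at $+d_i$ or at $-d_i$. Both plans are valid. Their rewards differ from that of $z$ by at most $C\Omega+\delta$, so both have gap at most $C\Lambda\delta$. The two arms differ by $2mf(|J_1|+\dots+|J_i|)\,d_i$, and
$$f(|J_1|+\dots+|J_i|)\ge\tfrac i2f(|J_i|).$$
By (11),
$$\big\|mf(|J_i|)\,d_i\big\|_\diamond\le C\Lambda t/i.$$
Summing over $i$ and over the classes, the group terms not included in $s(z)$ have total $\diamond$-norm at most $C\Lambda^5t$.

### Part b: Words

For $l\ge2$, let $H_l$ be the largest height in blocks $l,\dots,n$. This sequence is nonincreasing. Split blocks $2,\dots,n$ into intervals, called *epochs*, according to the value of $H_l$. Use the bottom bin $[0,1/(nT))$ and bins of ratio $1.1$. There are at most $C\Lambda$ epochs.

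Call block 1 and the first and last block of each epoch *special*. For each $l$, fix a word $y_l^*\in\mathcal Y$ with the largest reward on block $l$. Let $E$ be the span of $e_1$, the coordinates of the special blocks, and $y_1^*,\dots,y_n^*$. This subspace does not depend on $z$. Since $n\le m$,
$$\dim E\le C\Lambda m.$$

Call block $l$ *stray* if it is not special and $w_l\notin\{0,y_l^*\}$. For a stray block, the distance of the code gives
$$\theta'w_l\le\tfrac12\theta'(w_l+y_l^*)\le0.6H_l.$$
Outside the bottom epoch, we could instead make this block idle and let it form a group by itself, aimed at the best later target. It would then earn $0.8H_{l+1}\ge0.7H_l$. These changes can all be made at once. Hence the sum of $H_l$ over stray blocks outside the bottom epoch is at most $10\delta$.

Consider an epoch with $r\ge1$ stray blocks, and let $H$ be the largest value of $H_l$ in it. We have shown that
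$$rH\le11\delta.$$
This also holds in the bottom epoch, where $rH\le1/T$.

Let a stray block $l$ have $j\ge1$ predecessors within its epoch, and put $i=\min\{j,r\}$. Take the $i$ blocks immediately before $l$, erase their words, and remove them from their groups. This changes the reward by at most $iH$, because $f$ is 1-Lipschitz and all later heights are at most $H$.

Now form these $i$ blocks into a new group aimed at $+e$ or at $-e$, where $e$ is any coordinate vector of block $l$. Both resulting arms have gap at most $\delta+2iH\le23\delta$. By (11), $\|e\|_K\le Ct/(im)$. Therefore
$$\|w_l\|_\diamond\le Ct\Big(\frac1j+\frac1r\Big).$$
Summing within each epoch and then over epochs, the stray words have total $\diamond$-norm at most $C\Lambda^2t$.

### Part c: The width

Parts a and b show that every arm $z$ of the form (5) satisfies
$$z\in s(z)+\rho(z)+E,\qquad\|\rho(z)\|_\diamond\le C\Lambda^5t(z).\tag{13}$$
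For each value of $s(\cdot)$, choose an arm of least gap among those with that value. Write $z^\circ$ for the representative chosen for $s(z)$, so that $t(z^\circ)\le t(z)$.

Let $F$ consist of the coordinate vectors and all nonzero vectors $z^\circ-x^*$, each rescaled to have $K$-norm one. By (12), $\log|F|\le C\Lambda^4$. Define
$$G=\operatorname{conv}\big(F\cup-F\cup(K\cap E)\big)\subset K.$$
Then $\|\cdot\|_K\le\|\cdot\|_G\le\|\cdot\|_\diamond$, and the first two norms agree on $E$ and on multiples of vectors in $F$.

Write
$$z-x^*=(z^\circ-x^*)+\big(\rho(z)-\rho(z^\circ)\big)+\big(z-z^\circ-\rho(z)+\rho(z^\circ)\big).$$
The first term has $G$-norm at most $2t(z)$, by (11). The second has $G$-norm at most $C\Lambda^5t(z)$, by (13). The third lies in $E$ and has $K$-norm at most $C\Lambda^5t(z)$, by (11) and (13). Hence $\|z-x^*\|_G\le C\Lambda^5t(z)$.

Any $x\in\mathcal C_\epsilon$ is a mixture of arms (5), and the average of $t(z)$ under this mixture is at most $1+\Delta(x)/\epsilon\le2$. Therefore
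$$\mathcal C_\epsilon\subset x^*+C\Lambda^5G.\tag{14}$$

It remains to choose a design. Let $p_1$ be the Kiefer–Wolfowitz design of $\mathcal C_\epsilon$, and let $q$ be that of $K\cap E$ within $E$. Each $v\in K$ is an average of points $\pm x$ with $x\in\mathcal C_\epsilon$, and $vv'$ is dominated by the corresponding average of $xx'$. So there is a design $p_2$ on $\mathcal C_\epsilon$ with $V(p_2)\succeq V(q)$.

With $V=V((p_1+p_2)/2)$, we have $v'V^{-1}v\le2N$ on $K$ and $v'V^{-1}v\le2\dim E$ on $K\cap E$. Consequently,
$$\mathbb E\max_{v\in G}g'V^{-1/2}v\le2\sqrt{N\log(2|F|)}+\sqrt2\,\dim E\le C\Lambda^2m.$$
Together with (14), this gives $w(\mathcal C_\epsilon)\le C\Lambda^7m$. ∎
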